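\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Zt}{\mathcal{Z}_\dagger}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Mixing Threshold for Bayesian Covariance Structure Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian estimation of a Gaussian covariance graph relies on Markov chains that add or delete one edge at a time. We determine the dimension at which such a chain stops mixing in polynomial time from its worst starting graph. The prior is a point-mass spike and slab prior on all positive definite matrices, with edge probability $p^{-\kappa}$ for a large constant $\kappa$. The true covariance matrix has eigenvalues bounded above and below, at most $p$ edges, and nonzero entries exceeding a large multiple of $\sqrt{\log p/n}$. Let $p\asymp n^\beta$. If $\beta<1/2$, the posterior concentrates on the true graph, and the lazy Metropolis--Hastings chain has relaxation time $(1+o(1))p^2$ and polynomial mixing time. If $1/2<\beta<1$, there are covariance matrices in the same class for which every chain that changes at most $n^c$ edges per step has mixing time at least $\exp(n^c)$, although thresholding recovers the graph. The obstruction is a wrong graph on which a spurious common factor cancels true edges. Both results hold with probability tending to one, for the exact posterior and for Laplace-type approximations in which the Hessian is evaluated at the sample covariance matrix.
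\end{abstract}

\section{Introduction}\label{sec:intro}

A Gaussian covariance graph model describes marginal independence among $p$ variables by zeros in their covariance matrix. In the frequentist literature, the zeros are usually estimated by thresholding \citep{bickel,rothman} or by penalized likelihood \citep{bien}. Even when the graph is given, the likelihood is hard to work with. Its logarithm is concave below twice the sample covariance matrix \citep{zur}, but it can have several local maxima \citep{cdr,stz}.

In the Bayesian literature, \citet{silva} and \citet{khare} developed priors for a given graph, and \citet{wang} proposed a sampler over graphs under a continuous spike and slab prior. \citet{ljl} obtained posterior convergence rates under the Frobenius norm. \citet{lld} recovered the graph consistently from pairwise Bayes factors, without a joint posterior. \citet{sung} considered a spike and slab prior with a point mass at zero. They approximated the posterior probability of each graph by Laplace's method and explored the graphs by the single-edge Metropolis--Hastings algorithm of \citet{liu}. Their theory concerns the posterior convergence rate and the approximation error. It leaves open whether the algorithm finds the relevant graphs, among $2^{\binom p2}$ candidates, in a feasible number of steps. We know of no bound on the mixing time, polynomial in the dimension, for a sampler of this posterior.

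The closest results are those of \citet{ywj} for variable selection and \citet{zhou} for directed acyclic graphs. They prove rapid mixing on spaces of sparse models by showing that every wrong model has a much more probable neighbor. \citet{ywj} also show that posterior concentration alone does not imply rapid mixing. In both settings, the marginal likelihood is an explicit function of least squares residuals. For a general covariance graph it has no closed form and does not factorize over vertices. Moreover, a chain started far from the truth visits badly misspecified graphs, on which a quadratic approximation of the log-likelihood is not justified.

In this paper, we locate the boundary of rapid mixing for the prior of \citet{sung} in the form they implement, that is, without a restriction on eigenvalues. Suppose that the true covariance matrix is well conditioned and has $s_0$ edges, that its nonzero entries exceed a large multiple of $\sqrt{\log p/n}$, and that the prior edge probability is a sufficiently small power of $p$. We prove that the chain mixes in polynomial time from every starting graph if
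\[
\eta_n=\sqrt{p(p+s_0)\log p/n}\longrightarrow 0.
\]
No incoherence condition is needed, and the chain may visit all graphs. The proof handles misspecified graphs by integration by parts under their posteriors, which requires no information about their modes.

For $s_0\le p$, the condition reads $p=o(\sqrt{n/\log n})$. We show that this is sharp up to a logarithmic factor. Once $p\ge\sqrt{n\log n}$, the posterior can have a wrong local mode from which no local sampler escapes in polynomial time. This happens with strong signals, and long before the rate $\sqrt{(p+s_0)\log p/n}$ of \citet{sung} ceases to vanish. The cause is that the Gaussian likelihood charges only a logarithm for overstating the variance in one direction, while a single such direction can create many false zeros.

Section \ref{sec:prior} gives the notation and the prior. Section \ref{sec:post} describes the sampler and states the results, and Section \ref{sec:discuss} discusses their scope. The proofs are in the appendices.

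\section{Prior and Preliminaries}\label{sec:prior}

\subsection{Notations and Preliminaries}

A graph $\Z$ on $\{1,\dots,p\}$ is identified with its set of edges, whose size is $\#\Z$. The distance between two graphs is the size of their symmetric difference, and graphs at distance one are neighbors. Let $L_\Z$ be the space of symmetric matrices whose off-diagonal entries vanish outside $\Z$, and let $L_\Z^+$ be its positive definite part. We write $\ip AB=\tr(A^tB)$. The Frobenius, spectral and maximum norms are $\|\cdot\|_\F$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and $|\cdot|$ is the Euclidean norm. Let $\mathcal U(s_0,\tau_0)$ be the set of covariance matrices with at most $s_0$ edges and eigenvalues in $[1/\tau_0,\tau_0]$.

We observe independent $X_1,\dots,X_n\sim \mathrm N_p(0,\Sigma_0)$. The graph of $\Sigma_0$ is $\Z_0$. Put $S=n^{-1}\sum_iX_iX_i^t$, $\Omega=\Sigma^{-1}$, $\Omega_0=\Sigma_0^{-1}$ and $f(\Sigma)=\log\det\Sigma+\tr(S\Omega)$. If $\mu_j$ are the eigenvalues of $S^{-1}\Sigma$, then
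\begin{equation}\label{eq:phi}
f(\Sigma)-f(S)=\sum_j\phi(\mu_j),\qquad \phi(t)=\log t+t^{-1}-1\ge c\min\{(t-1)^2,1\}.
\end{equation}

We use two standard concentration results. First, let $\widehat E=\Omega_0^{1/2}S\Omega_0^{1/2}-\mathrm I$. For a fixed symmetric $Y$ with $\|Y\|_\F=1$ and $u>0$,
\begin{equation}\label{eq:tail}
\mathbb P_0\big(\ip{\widehat E}{Y}\ge2\sqrt{u/n}+2u/n\big)\le e^{-u}.
\end{equation}
This is the tail bound for Gaussian quadratic forms \citep[Chapter 2]{blm}. Second, if a density on a convex set is proportional to $e^{-h}$ with $\nabla^2h\succeq a\mathrm I$, then every centered linear functional of norm one is sub-Gaussian with variance proxy $1/a$ \citep[Chapter 5]{bgl}. We pass from linear functionals to spectral norms by the usual net argument \citep[Section 4.4]{versh}.

\subsection{Prior Setting}

Following \citet{sung}, take independent entries
\[
\sigma_{ij}\sim(1-q)\delta_0+q\,\mathrm N(0,v^2)\quad(i<j),\qquad \sigma_{ii}\sim\mathrm{Exp}(\lambda/2),
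\]
where $\lambda/2$ is the rate, and condition on $\Sigma$ being positive definite. This is their prior with $\tau=\infty$.

\section{Posterior Computation}\label{sec:post}

\subsection{Posterior and Laplace Approximation}

Define
\[
P(\Sigma)=\frac1{2v^2}\sum_{i<j}\sigma_{ij}^2+\frac\lambda2\tr\Sigma,\qquad U=\frac n2f+P,\qquad \zeta=\frac{q}{(1-q)\sqrt{2\pi}\,v}.
\]
The posterior probability of a graph is
\begin{equation}\label{eq:exact}
\Pi(\Z)\propto\zeta^{\#\Z}m(\Z),\qquad m(\Z)=\int_{L_\Z^+}e^{-U(\Sigma)}\,d\Sigma,
\end{equation}
where the integral is over the $p+\#\Z$ free entries. We also consider the Laplace-type approximation
\begin{equation}\label{eq:lap}
\Pi(\Z)\propto\zeta^{\#\Z}m(\Z),\qquad m(\Z)=b_\Z\,n^{-\#\Z/2}\max_{L_\Z^+}e^{-U}.
\end{equation}
Here $b_\emptyset=1$, and the $b_\Z$ are any positive weights whose ratio at neighboring graphs is at most a constant $C_0$, with probability tending to one.

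Taking $b_\Z=1$ gives a BIC-type score. The Laplace formula of \citet{sung} also has the form \eqref{eq:lap} if the Hessian is evaluated at $S$ instead of at the mode. Indeed, the ratio of the determinants for neighboring graphs is then a Schur complement of one well-conditioned matrix. All results below hold for both targets \eqref{eq:exact} and \eqref{eq:lap}.

\subsection{Rapid Mixing of the Metropolis--Hastings Algorithm}

Let $N=\binom p2$. The algorithm chooses one of the $N$ pairs uniformly, switches its status in the current graph $\Z$ to obtain $\Z'$, and accepts with probability $\min\{1,\Pi(\Z')/\Pi(\Z)\}$. As usual, we analyze the lazy version, which stays in place with probability $1/2$ before proposing. The relaxation time $t_{\rm rel}$ is the reciprocal of the spectral gap. The mixing time $t_{\rm mix}$ is the first time at which the chain is within total variation distance $1/4$ of its target from every initial state. Consider the following assumptions.

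\begin{enumerate}
\item[\bf(A1)] $p\asymp n^\beta$ for some $0<\beta<1$, and $v,\lambda>0$ are constants.
\item[\bf(A2)] $\Sigma_0\in\mathcal U(s_0,\tau_0)$ for a constant $\tau_0>1$.
\item[\bf(A3)] $q=p^{-\kappa}$ for a constant $\kappa$.
\item[\bf(A4)] $(\Sigma_0)_{ij}^2\ge K\kappa\log p/n$ for every edge $\{i,j\}$ of $\Z_0$.
\end{enumerate}

\begin{theorem}\label{thm:fast}
There are constants $\kappa_0$ and $K_0$, depending only on $\beta,\tau_0,v,\lambda,C_0$, with the following property. Assume (A1)--(A4) with $\kappa\ge\kappa_0$ and $K\ge K_0$, and suppose that $\eta_n=o(1)$. Then, with probability tending to one,
\begin{enumerate}
\item[(i)] every $\Z\ne\Z_0$ has a neighbor $\Z'$ with $\Pi(\Z')\ge p^3\,\Pi(\Z)$;
\item[(ii)] $\Pi(\Z_0)\ge1-1/p$;
\item[(iii)] $t_{\rm rel}=(1+o(1))p^2$ and $t_{\rm mix}=O(np^3)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:fast}. By (ii), the median probability model and the maximum a posteriori model both equal $\Z_0$.

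\subsection{Slow Mixing beyond the Threshold}

\begin{theorem}\label{thm:slow}
There are absolute constants $\varepsilon_0\in(0,1/4)$ and $c>0$ with the following property. Assume (A1), $p^2\ge n\log n$, and $p^{-\kappa}\le q\lesssim\log p/p^2$ for some constant $\kappa$. Put
\[
d_n=\min\{p^2/n,\;n^{\varepsilon_0}\},\qquad \ell_n=\lfloor d_n/20\rfloor.
\]
For all large $n$, there are a matrix $\Sigma_0\in\mathcal U(p,2)$, whose nonzero entries have absolute value at least $1/(2\sqrt{d_n})$, and a graph $\Zt$ with at most $n/d_n$ edges, such that with probability tending to one,
\begin{equation}\label{eq:trap}
\Pi(\Zt)\le e^{-n},\qquad
\sum_{\Z:\,{\rm dist}(\Z,\Zt)=\ell}\Pi(\Z)\le n^{-\ell/10}\,\Pi(\Zt)\quad(1\le\ell\le\ell_n).
\end{equation}
On this event, every Markov chain with stationary law $\Pi$ that changes at most $\ell_n/2$ edges per step has $t_{\rm mix}\ge n^{cd_n}$. The same holds for chains on a larger state space whose stationary law has graph marginal $\Pi$.
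\end{theorem}

The proof is in Appendix \ref{app:slow}. The bottleneck is in the posterior itself, so the theorem covers swap moves, informed proposals, and reversible jump samplers on $(\Z,\Sigma)$ with arbitrary updates within a graph. It includes the choice $q\asymp\log p/p^2$ of \citet{sung}. In the same example, thresholding $S$ at $n^{-1/4}$ recovers $\Z_0$ with probability tending to one.

We describe the example informally. The true matrix has blocks of size $d\asymp d_n$ covering $k\asymp\sqrt{n/d}$ variables, with off-diagonal entries $\pm\rho$ in each block and $\rho\asymp d^{-1/2}$. Adding $\rho\mathbf1\mathbf1^t$ on these variables removes all negative entries and makes all other entries nonzero. The graph of the resulting matrix is $\Zt$. Deleting one of its edges spoils the rank-one structure, which is very costly. Restoring a true edge gains little, because the remaining zeros hold the rank-one term in place. The logarithmic cost of that term is spread over about $kd$ zeros, and the gain in log-likelihood is of order $n/(\rho kd)^2\asymp1$. This does not pay for an edge.

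Combining the two theorems gives the threshold.

\begin{cor}
Assume (A1)--(A4) with $s_0=p$, $\tau_0\ge2$, $\kappa\ge\max\{\kappa_0,2\}$ and $K\ge K_0$. If $\beta<1/2$, then $t_{\rm mix}=O(np^3)$ with probability tending to one, for every sequence $\Sigma_0$ satisfying the assumptions. If $\beta>1/2$, there are such a sequence and a constant $c>0$ for which $t_{\rm mix}\ge\exp(n^c)$ with probability tending to one.
\end{cor}

\subsection{Search with Local Modes}

The score \eqref{eq:lap} uses a global mode, whereas block coordinate descent yields a stationary point. Below the threshold, stationary points suffice for finding the graph. For $\Sigma\in L_\Z^+$, put
\[
\Psi(\Z,\Sigma)=\zeta^{\#\Z}b_\Z n^{-\#\Z/2}e^{-U(\Sigma)}.
\]

\begin{prop}\label{prop:local}
Under the assumptions of Theorem \ref{thm:fast}, the following holds with probability tending to one. For every $\Z\ne\Z_0$ and every stationary point $\Sigma$ of $U$ on $L_\Z^+$, one can multiply $\Psi$ by at least $p^3$ by switching one edge and changing only the corresponding entry of $\Sigma$. Start from any graph and $\Sigma=\mathrm I$, and alternate descent of $U$ to a stationary point with such a move. This procedure stops at $\Z_0$ and its global mode after $O(np/\log p)$ moves.
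\end{prop}

\section{Discussion}\label{sec:discuss}

For well-conditioned covariance matrices with at most $p$ detectable edges and a sufficiently sparse prior, local exploration of the posterior changes from polynomial to superpolynomial between $p\asymp\sqrt{n/\log n}$ and $p\asymp\sqrt{n\log n}$. The trapping graph has at most $n/\log n$ edges, so a limit of that size on the number of edges does not remove it.

The results have several limitations. They count iterations and do not bound the cost of evaluating a score. The lower bound concerns the worst starting graph, and we do not claim that a chain started from the empty graph enters the trap. It also does not cover samplers that update all edges at a vertex together, such as that of \citet{wang}. The upper bound needs a smaller $q$ than that of \citet{sung}. Finally, we have not treated priors that restrict the eigenvalues to a fixed interval, or the Laplace score with the Hessian evaluated at the mode of each graph. We do not control that determinant on misspecified graphs.

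\appendix
\numberwithin{equation}{section}

\section{Proofs of Theorem \ref{thm:fast} and Proposition \ref{prop:local}}\label{app:fast}

Throughout the appendices, $n$ is sufficiently large. Constants $c,C>0$ may depend on $\beta,\tau_0,v,\lambda,C_0$, but not on the graph, $\kappa$ or $K$. We use two elementary \emph{volume bounds} for a model with $j$ free entries. The integral of $e^{-P}$, or of $\|\Sigma\|_\F^2e^{-P}$, is at most $C^j$. If $\Sigma_1$ in the model has eigenvalues in $[c,n]$ and $\|S\|_2\le C$, then integration over a cube of side $n^{-C}$ gives $\int e^{-U}\ge\exp\{-U(\Sigma_1)-Cj\log n\}$.

Let $\widehat\Sigma$ be the projection of $S$ onto $L_{\Z_0}$ in the inner product $\ip XY_0=\tr(\Omega_0X\Omega_0Y)$, and let $\xi=\Omega_0(\widehat\Sigma-S)\Omega_0$. Then $\xi$ vanishes on $\Z_0$ and on the diagonal. Both $\widehat\Sigma-\Sigma_0$ and $\xi$ are images of $\widehat E$ under fixed linear maps of bounded norm. By \eqref{eq:tail}, with probability tending to one,
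\begin{equation}\label{eq:event}
\|S-\Sigma_0\|_2+\|\widehat\Sigma-\Sigma_0\|_2\le C\sqrt{\frac pn},\qquad
\|\widehat\Sigma-\Sigma_0\|_\infty+\|\xi\|_\infty\le C\sqrt{\frac{\log p}n}.
\end{equation}
We work on this event. Since $\eta_n=o(1)$, we have $p^2\log n=o(n)$ and $\|\widehat E\|_\F=o(1)$.

Fix a graph $\Z$. For the target \eqref{eq:exact}, let $\nu$ be the law with density proportional to $e^{-U}$ on $L_\Z^+$. For the target \eqref{eq:lap}, let $\nu$ be the point mass at a global minimizer of $U$ on $L_\Z^+$. We call these the exact case and the point case, and write $\E$ for expectation under $\nu$. Put
\[
G=\nabla f=\Omega(\Sigma-S)\Omega,\qquad \bar G=\E G,\qquad \bar\Sigma=\E\Sigma.
\]
Because $S\succ0$, the product of $e^{-U}$ with any polynomial in $\Sigma$ and $\Omega$ vanishes at the boundary of the cone and decays exponentially at infinity. Integration by parts therefore gives, for $Y\in L_\Z$ and $e\in\Z$,
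\begin{equation}\label{eq:ibp}
\E\ip{\nabla U}{Y}=0,\qquad \E\ip{\nabla U}{\Sigma-Y}=p+\#\Z,\qquad \E(\partial_eU)^2=\E\,\partial_e^2U.
\end{equation}
In the point case all three left sides are zero.

The first lemma bounds the columns of $\Omega$ on every graph, however badly it fits.

\begin{lemma}\label{lem:col}
There is a constant $t_0$ such that $\nu(|\Omega e_i|>t)\le e^{-cnt}$ for all $\Z$, all $i$ and all $t\ge t_0$.
\end{lemma}

\begin{proof}
In the point case, stationarity in $\sigma_{ii}$ gives $(\Omega S\Omega)_{ii}=\Omega_{ii}+\lambda/n$. Hence $c|\Omega e_i|^2\le|\Omega e_i|+\lambda/n$, and $|\Omega e_i|\le C$.

In the exact case, condition on all entries except $\sigma_{ii}$ and use the Schur complement $g=1/\Omega_{ii}$ as the variable, as in \citet{wang}. We have $\Omega e_i=b/g$, where $b$ does not depend on $g$ and $b_i=1$. The density of $g$ is proportional to $g^{-n/2}\exp\{-nu/(2g)-\lambda g/2\}$, where $u=b^tSb\ge c|b|^2\ge c$. Put $z=g/\sqrt u$, so that $|\Omega e_i|\le C/z$. For a small constant $z_0$, the density $\psi$ of $z$ satisfies
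\[
(\log\psi)'(z)=\frac{\sqrt u}2\Big(\frac n{z^2}-\frac n{z\sqrt u}-\lambda\Big)\ge\frac{cn}{z^2}\qquad(0<z\le z_0).
\]
Thus $\psi(z_0/2)\le2/z_0$, and $\psi(z)\le(2/z_0)\exp\{-cn(1/z-2/z_0)\}$ for $z\le z_0/2$. The claim follows by integration.
\end{proof}

\begin{lemma}\label{lem:move}
There are constants $C_+,c_->0$ such that the following holds for $\kappa\ge8$. Put $\theta_+=C_+\sqrt{\kappa\log p/n}$ and $\theta_-=c_-\sqrt{\kappa\log p/n}$.
\begin{enumerate}
\item[(a)] If $e\notin\Z$ and $|\bar G_e|\ge\theta_+$, then $\Pi(\Z\cup\{e\})\ge p^3\Pi(\Z)$.
\item[(b)] If $e\in\Z$ and $\E\sigma_e^2\le\theta_-^2$, then $\Pi(\Z\setminus\{e\})\ge p^3\Pi(\Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e=\{i,j\}$, $B=e_ie_j^t+e_je_i^t$ and $\mathcal O=\{|\Omega e_i|\le t_0,\ |\Omega e_j|\le t_0\}$. Both $G_e$ and
\[
\partial_e^2f=2\tr(S\Omega B\Omega B\Omega)-\tr(\Omega B\Omega B)
\]
are bounded by fixed polynomials in $|\Omega e_i|$ and $|\Omega e_j|$. On $\mathcal O$ we have $\|\Omega B\|_2\le2t_0$. Since $(\Sigma+tB)^{-1}=(\mathrm I+t\Omega B)^{-1}\Omega$, for $|t|\le1/(4t_0)$ the matrix $\Sigma+tB$ remains positive definite and the columns of its inverse at most double in norm. For these $t$,
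\begin{equation}\label{eq:smooth}
U(\Sigma+tB)\le U(\Sigma)+t\,\partial_eU(\Sigma)+Cnt^2\qquad\text{on }\mathcal O.
\end{equation}

(a) Here $\partial_eU=nG_e$. By Lemma \ref{lem:col}, $\E(|G_e|;\mathcal O^c)\le e^{-cn}$, and $|G_e|\le C$ on $\mathcal O$. Hence $\mathcal O\cap\{|G_e|\ge\theta_+/2\}$ has probability at least $c\theta_+$. On this set, \eqref{eq:smooth} shows that $U$ decreases by at least $cn\theta_+^2$ for all $t$ in an interval of length $c\theta_+$. Integrating over $t$, or choosing one $t$ in the point case, gives
\[
m(\Z\cup\{e\})/m(\Z)\ge cn^{-1}\exp(cn\theta_+^2).
\]
Since $\zeta\asymp p^{-\kappa}$ and $\log n\asymp\log p$, a large $C_+$ proves (a).

(b) By \eqref{eq:ibp} and Lemma \ref{lem:col}, $\E(\partial_eU)^2\le Cn$. So the set $\mathcal O\cap\{|\sigma_e|\le2\theta_-,\ |\partial_eU|\le C\sqrt n\}$ has probability at least $1/2$. On it, setting $\sigma_e$ to zero raises $U$ by at most $Cn\theta_-^2$. In the exact case, Fubini's theorem gives $m(\Z)/2\le4\theta_-\exp(Cn\theta_-^2)\,m(\Z\setminus\{e\})$. Thus in both cases
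\[
\Pi(\Z\setminus\{e\})/\Pi(\Z)\ge cp^\kappa\exp(-Cn\theta_-^2),
\]
and a small $c_-$ proves (b).
\end{proof}

Let $\mathcal M=\Z_0\setminus\Z$ be the missing edges and $\mathcal F=\Z\setminus\Z_0$ the false edges. Let $\Sigma_{\mathcal M}$ agree with $\Sigma_0$ on $\mathcal M$ and vanish elsewhere, so that $\Sigma_1=\Sigma_0-\Sigma_{\mathcal M}\in L_\Z$. With $W=\mathrm I-\Sigma_0^{1/2}\Omega\Sigma_0^{1/2}$, direct multiplication gives
\[
\ip{G}{\Sigma-\Sigma_0}=\|W\|_\F^2-\ip{\widehat E}{W-W^2}\ge\tfrac12\|W\|_\F^2-o(1)
\]
for every $\Sigma\succ0$. By convexity, $\ip{\nabla P(\Sigma)}{\Sigma-\Sigma_1}\ge-P(\Sigma_1)\ge-Cp$. The second identity in \eqref{eq:ibp}, with $Y=\Sigma_1$, now yields
\begin{equation}\label{eq:key}
\tfrac12\E\|W\|_\F^2\le|\ip{\bar G}{\Sigma_{\mathcal M}}|+o(1),
\end{equation}
uniformly in $\Z$. We also note that $\|W\|_\F\le1/2$ implies $\|\Sigma-\Sigma_0\|_\F\le2\tau_0\|W\|_\F$.

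\begin{proof}[Proof of Theorem \ref{thm:fast}(i)]
Suppose that $\Z\ne\Z_0$ and that neither part of Lemma \ref{lem:move} applies. Then
\begin{equation}\label{eq:stuck}
|\bar G_e|<\theta_+\quad(e\in\mathcal M),\qquad \E\sigma_e^2>\theta_-^2\quad(e\in\mathcal F).
\end{equation}
Let $r$ be a small constant, and let $a>0$ be a sufficiently small multiple of $r$.

\emph{Case 1: $\|\Sigma_{\mathcal M}\|_\F>a$.} Every $\Sigma\in L_\Z^+$ has $\|\Sigma-\Sigma_0\|_\F>a$, so $\|W\|_\F\ge\min\{1/2,a/(2\tau_0)\}$. On the other hand,
\[
|\ip{\bar G}{\Sigma_{\mathcal M}}|\le\theta_+\sqrt{2s_0}\,\|\Sigma_0\|_\F\le C\sqrt\kappa\,\eta_n=o(1).
\]
This contradicts \eqref{eq:key}.

\emph{Case 2: $\|\Sigma_{\mathcal M}\|_\F\le a$.} We first show that $\nu$ concentrates on $\mathcal B=\{\|\Sigma-\Sigma_0\|_\F\le r\}$. In the point case, $\|G\|_\F\le C(\|W\|_\F+\|W\|_\F^2)+o(1)$. Then \eqref{eq:key} gives $\|W\|_\F\le Ca+o(1)$, so $\Sigma\in\mathcal B$. In the exact case, \eqref{eq:phi} gives $f-f(S)\ge cr^2$ outside $\mathcal B$, while $f(\Sigma_1)-f(S)\le Ca^2+o(1)$. The volume bounds show that $\E(1+\|\Sigma\|_\F^2;\mathcal B^c)$ is exponentially small in $n$. So is $\E(\|G\|_\F;\mathcal B^c)$, by Lemma \ref{lem:col} and the Cauchy--Schwarz inequality.

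On $\mathcal B$ we have $2S-\Sigma\succeq c\mathrm I$. The second derivative of $f$ in a direction $Y$ is therefore $\tr\{(2S-\Sigma)\Omega Y\Omega Y\Omega\}\ge c\|Y\|_\F^2$. Concentration for strongly log-concave laws gives
\begin{equation}\label{eq:fluct}
\operatorname{Var}(\sigma_{ij})\le C/n,\qquad \E\|\Sigma-\bar\Sigma\|_2^2\le Cp/n,
\end{equation}
and these bounds are trivial in the point case.

Put $\Delta=\bar\Sigma-\widehat\Sigma\in L_{\Z\cup\Z_0}$, and define $R$ by
\begin{equation}\label{eq:lin}
\bar G=\Omega_0\Delta\Omega_0+\xi+R.
\end{equation}
On $\mathcal B$ we have $\|G-\Omega_0(\Sigma-S)\Omega_0\|_\F\le C\|\Sigma-\Sigma_0\|_\F\|\Sigma-S\|_2$. By \eqref{eq:event}, \eqref{eq:fluct} and $\|\Delta\|_\F\le r+o(1)$,
\begin{align*}
\|R\|_\F&\le C\Big(\|\Delta\|_\F+\sqrt{\frac{(p+s_0)\log p+\#\mathcal F}n}\Big)\Big(\|\Delta\|_\F+\sqrt{\frac pn}\Big)\\
&\le(Cr+o(1))\|\Delta\|_\F+o(1)\sqrt{(1+\#\mathcal F)/n}.
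\end{align*}
The last step uses $\eta_n=o(1)$, and $C$ does not depend on $r$.

By the first identity in \eqref{eq:ibp}, the entries of $\bar G$ on $\Z$ and the diagonal have Frobenius norm at most $(2/n)\|\nabla P(\bar\Sigma)\|_\F\le C\sqrt p/n$. Its entries on $\mathcal M$ are bounded by \eqref{eq:stuck}. Only the entries on $\mathcal F$ contribute to $\ip\xi\Delta$. Take the inner product of \eqref{eq:lin} with $\Delta$. For small $r$, since $\#\mathcal M+\#\mathcal F\ge1$, we obtain
\[
\|\Delta\|_\F^2\le C(\kappa\,\#\mathcal M+\#\mathcal F)\frac{\log p}n.
\]
However, $\Delta_e=-\widehat\Sigma_e$ on $\mathcal M$ and $\Delta_e=\bar\Sigma_e$ on $\mathcal F$. By (A4), \eqref{eq:event}, \eqref{eq:stuck} and \eqref{eq:fluct}, for large $K$,
\[
\|\Delta\|_\F^2\ge c(K\kappa\,\#\mathcal M+\kappa\,\#\mathcal F)\frac{\log p}n.
\]
These inequalities are incompatible when $K$ and $\kappa$ are large. This last comparison of missing and false edges is modeled on the analysis of forward-backward selection by \citet{zhang}.
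\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fast}(ii) and (iii)]
We use the path method of \citet{ywj} and \citet{zhou}. For $\Z\ne\Z_0$, let $g(\Z)$ be the neighbor in (i), and put $g(\Z_0)=\Z_0$. Each graph has $N$ neighbors, so $1-\Pi(\Z_0)\le N/p^3\le1/p$. For the same reason, any function $u$ with $u(\Z_0)=0$ satisfies $\|u\circ g\|\le p^{-1/2}\|u\|$ in $L^2(\Pi)$.

Given a function $h$, put $u=h-h\circ g$. Since $\Pi$ increases along $g$, every orbit ends at $\Z_0$, and $h-h(\Z_0)=\sum_{j\ge0}u\circ g^j$. Hence $\operatorname{Var}_\Pi(h)\le(1-p^{-1/2})^{-2}\|u\|^2$. The Dirichlet form of the lazy chain at $h$ is at least $\|u\|^2/(2N)$, so $t_{\rm rel}\le(1+o(1))2N$. Taking $h$ to be the indicator of $\Z_0$ gives $t_{\rm rel}\ge2N\,\Pi(\Z_0)$.

Finally, $f\ge f(S)$, $f(\mathrm I)-f(S)\le Cp$ and the volume bounds give $\min_\Z\Pi(\Z)\ge e^{-Cnp}$. The inequality $t_{\rm mix}\le\lceil t_{\rm rel}\log(4/\min_\Z\Pi(\Z))\rceil$ for lazy reversible chains \citep[Chapter 12]{levin} completes the proof.
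\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
In the point case, the contradiction to \eqref{eq:stuck} used only stationarity. The moves in Lemma \ref{lem:move} change one entry and multiply $\Psi$ by at least $p^3$. This proves the first assertion. The maximum of $\Psi$ is at most $e^{Cnp}$ times its initial value, which bounds the number of moves. By Case 2, all stationary points for $\Z_0$ lie in $\mathcal B$, where $U$ is strictly convex. So there is only one, and it maximizes $\Psi$ by Theorem \ref{thm:fast}(ii).
\end{proof}

\section{Proof of Theorem \ref{thm:slow}}\label{app:slow}

\subsection{Construction}

Choose a prime $d\equiv1\pmod4$ in $[d_n/2,d_n]$, which is possible for large $n$ by the prime number theorem for progressions. Let $Q=(\chi(i-j))_{i,j\le d}$, where $\chi$ is the quadratic character modulo $d$. This matrix, due to \citet{paley}, is symmetric with zero diagonal and other entries $\pm1$. It satisfies $Q\mathbf1=0$ and $Q^2=d\mathrm I-\mathbf1\mathbf1^t$. Put
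\[
\rho=\frac1{2\sqrt d},\qquad k=d\big\lfloor\sqrt{n/d^3}\big\rfloor\asymp\sqrt{n/d},\qquad x_0=\rho k\asymp\frac{\sqrt n}d.
\]
Let $\Sigma_0$ be block diagonal, with $k/d$ blocks $\mathrm I-\rho Q$ on $V_0=\{1,\dots,k\}$ and the identity elsewhere. Its eigenvalues lie in $[1/2,3/2]$, and it has at most $kd\le p$ edges.

Let $\mathcal H$ be the set of pairs at which $\Sigma_0$ equals $-\rho$, and let $H$ be its adjacency matrix. Let $\Zt$ consist of all pairs in $V_0$ outside $\mathcal H$. Then $\#\Zt\le k^2/2\le n/d_n$, and
\[
\Sigma_\dagger=\Sigma_0+\rho\mathbf1_{V_0}\mathbf1_{V_0}^t\in L_{\Zt}^+.
\]
On each block, $H=(\mathbf1\mathbf1^t-\mathrm I+Q)/2$ has degree $(d-1)/2$ and other eigenvalues $(-1\pm\sqrt d)/2$. Removing a set $J$ of at most $d/10$ edges changes its Laplacian and its signless Laplacian by at most $d/5$ in spectral norm. Hence $\mathcal H\setminus J$ is connected on each block, and for $z$ supported on $V_0$,
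\begin{equation}\label{eq:rigid}
\sum_{\{i,j\}\in\mathcal H\setminus J}(z_i+z_j)^2\ge\frac d4|z|^2.
\end{equation}

We write $D$ for a bound of the form $Cd^a$ with an absolute exponent $a$, which may change from line to line. Note that $\log n\le2d$, so $k^2\log n\le2n$. Only finitely many exponents occur, and we choose $\varepsilon_0$ so small that every $D$ is at most $n^{1/100}$.

By \eqref{eq:tail}, with probability tending to one, $\|S-\Sigma_0\|_\infty\le C\sqrt{\log p/n}$ and
\begin{equation}\label{eq:event2}
\|(S-\Sigma_0)_{VV}\|_2\le C\sqrt{k/n}\quad\text{for all }V\supseteq V_0\text{ with }\#V\le k+d.
\end{equation}
The union bound over $V$ is valid because $d\log p=o(k)$. We work on this event.

\begin{lemma}\label{lem:spike}
Let $R$ be a union of at least half of the blocks in $V_0$, and let $\Sigma_{RR}\succ0$ vanish on $\mathcal H$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $S_{RR}^{-1}\Sigma_{RR}$. If $\sum_j\phi(\mu_j)\le\log x_0+C_1$, then $\mu_1\asymp x_0$ and $\mu_j\asymp1$ for $j\ge2$, with constants depending on $C_1$.
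\end{lemma}

\begin{proof}
We have $\ip{H_{RR}}{\Sigma_{RR}}=0$, while \eqref{eq:event2} gives $\ip{H_{RR}}{S_{RR}}\le-cdx_0$. Also $\|H\|_2\le d$, $\|H\|_\F\le\sqrt{kd}$, and $\sum_{\mu_j\le2}(\mu_j-1)^2\le C\log n$. Splitting $\Sigma_{RR}-S_{RR}$ according to whether $\mu_j>2$ gives
\[
cdx_0\le Cd\sum_{\mu_j>2}\mu_j+C\sqrt{kd\log n}.
\]
The last term is $o(dx_0)$. So if $h$ eigenvalues exceed $2$, then $h\ge1$ and $\mu_1\ge cx_0/h$. The hypothesis now gives $(h-1)\phi(2)\le\log h+C$, whence $h\le C$. Therefore $\phi(\mu_1)=\log x_0+O(1)$ and $\sum_{j\ge2}\phi(\mu_j)\le C$.
\end{proof}

\subsection{Comparison with Nearby Graphs}

\begin{lemma}\label{lem:ratio}
Let ${\rm dist}(\Z,\Zt)=\ell$ with $1\le\ell\le\ell_n$. If $\Z\not\supseteq\Zt$, then $m(\Z)/m(\Zt)\le e^{-k/2}$. Otherwise,
\[
\frac{m(\Z)}{m(\Zt)}\le e^{-k/2}+\Big(\frac C{\sqrt n}\Big)^\ell\max_s\exp(1.01\,T_{\Z,s}).
\]
Here $s$ takes at most $2^{3\ell}$ values, and $T_{\Z,s}$ is $n/4$ times the squared Frobenius norm of the projection of $\widehat E$ onto a nonrandom subspace of dimension $\ell$.
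\end{lemma}

\begin{proof}
We treat \eqref{eq:exact} first. Let $I_1$ be the union of the first block and all blocks in $V_0$ that contain an endpoint of a changed pair. Let $I_0$ be the set of such endpoints outside $V_0$. Put $I=I_1\cup I_0$ and $R=V_0\setminus I_1$, so that $\#I\le3\ell d$. Vertices outside $I\cup R$ are isolated in both graphs and cancel from the ratio, so we remove them. The two graphs differ only within $I$.

\emph{Step 1: conditioning on $\Sigma_{RR}$.} Since $\Sigma_\dagger\succeq\Sigma_0$,
\[
f(\Sigma_\dagger)\le f(\Sigma_0)+\log(1+x_0)\le f(S)+\log x_0+C.
\]
By the volume bounds and $k^2\log n\le2n$, for a large $C_1$ the set $\{f>f(S)+\log x_0+C_1\}$ contributes at most $e^{-n}m(\Zt)$ to $m(\Z)$. The quantity \eqref{eq:phi} is twice a Kullback--Leibler divergence, so it decreases on passing to the marginal on $R$. We may therefore fix $\Sigma_{RR}$ satisfying the conclusion of Lemma \ref{lem:spike}, and compare the integrals over the other entries uniformly in $\Sigma_{RR}$.

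We use regression coordinates, as in \citet{cdr}. Write $S_{RR}=BB^t$ and $\Sigma_{RR}=B\diag(x,\Lambda)B^t$, where $x\asymp x_0$ and $\Lambda$ is diagonal with entries of order one. Define vectors $a,\hat a$ and matrices $A,\hat A$ by
\[
\Sigma_{IR}=(a,A)\diag(x,\Lambda)B^t,\qquad S_{IR}=(\hat a,\hat A)B^t,
\]
and put $w=\sqrt x\,a$. In both models, the rows of $(w,A)$ in $I_1$ are free and those in $I_0$ are zero. The change of variables is linear and its Jacobian cancels. By \eqref{eq:event2}, $\|(\hat a,\hat A)\|_2^2\le Ck/n$. Up to a function of $\Sigma_{RR}$,
\begin{equation}\label{eq:cond}
f=\log\det\Gamma+\tr\Big[\Gamma^{-1}\big\{\hat\Gamma+(a-\hat a)(a-\hat a)^t+(A-\hat A)(A-\hat A)^t\big\}\Big],
\end{equation}
where
\[
\Gamma=\Sigma_{II}-ww^t-A\Lambda A^t,\qquad \hat\Gamma=S_{II}-\hat a\hat a^t-\hat A\hat A^t.
\]
For the rest of the proof, $\Sigma_0$, $\Omega_0$ and $H$ denote their $I\times I$ submatrices. We have $\|\hat\Gamma-\Sigma_0\|_\F\le D/\sqrt n$.

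\emph{Step 2: localization.} For a choice $s$ of one sign for each block in $I_1$, let $w_s$ equal $\pm\sqrt\rho$ on the blocks according to $s$, and zero on $I_0$. Put $\theta=(w,\Sigma_{II})$ and $\theta_s=(w_s,\Sigma_0+w_sw_s^t)$. Each $\theta_s$ satisfies the zero constraints of $\Zt$.

Let $\mathcal E\ge0$ be the right side of \eqref{eq:cond} minus $\log\det\hat\Gamma+\#I$. At $A=0$ and $\theta=\theta_s$, we have $\mathcal E\le D/\sqrt n$, and the part of $P$ involving $\Sigma_{II}$ and $\Sigma_{IR}$ is at most $D\sqrt n$. There are at most $D\sqrt n$ variables of integration. By the volume bounds, applied to these variables, for a suitable $D$ the set $\{\mathcal E>D/\sqrt n\}$ contributes at most $e^{-k}$ times the conditional integral for $\Zt$. On its complement, \eqref{eq:phi} and \eqref{eq:cond} give
\[
\|\Gamma-\Sigma_0\|_\F^2+\|A\|_\F^2\le D/\sqrt n.
\]
The zero constraints then imply $|w_iw_j-\rho|\le Dn^{-1/4}$ for the pairs of $\mathcal H\setminus\Z$ within $I_1$. By connectedness, $w$ has constant sign on each block. Applying \eqref{eq:rigid} to $z_i=\log(|w_i|/\sqrt\rho)$, $i\in I_1$, shows that $|\theta-\theta_s|\le Dn^{-1/4}$ for some $s$.

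Every entry of $\Sigma_0+w_sw_s^t$ on $\Zt$ has absolute value at least $\rho$. So the remaining set is empty if $\Z$ omits an edge of $\Zt$, which proves the first assertion. Now let $\Z=\Zt\cup J$ with $\#J=\ell$. It suffices to compare the two integrals on each of the disjoint regions
\begin{equation}\label{eq:region}
\|A\|_\F^2\le D/\sqrt n,\qquad |\theta-\theta_s|\le n^{-1/5}.
\end{equation}
All their points correspond to positive definite matrices.

\emph{Step 3: expansion in $\theta$.} Write $\delta=\theta-\theta_s=(z,Y)$ and $X=Y-w_sz^t-zw_s^t$. Let $\mathcal V$ and $\mathcal V_\dagger$ be the spaces of matrices $X$ obtained under $\Z$ and $\Zt$. On $\mathcal H\setminus J$ we have $X_{ij}=\pm\sqrt\rho\,(z_i+z_j)$. Let $Y_J$ be the vector of entries of $Y$ on $J$. By \eqref{eq:rigid},
\begin{equation}\label{eq:coerc}
|z|^2\le Cd^{-1/2}\|X\|_\F^2,\qquad |Y_J|^2\le2\|X\|_\F^2+C\rho\ell|z|^2\le C\|X\|_\F^2.
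\end{equation}
In particular, $|\delta|\le D\|X\|_\F$, and $\mathcal V_\dagger$ has codimension $\ell$ in $\mathcal V$.

Let $\ip\cdot\cdot_0$ be as in Appendix \ref{app:fast}, with norm $\|\cdot\|_0$. Put $a_s=w_s/\sqrt x$ and
\[
M=a_sa_s^t-a_s\hat a^t-\hat aa_s^t+AA^t-A\hat A^t-\hat AA^t+A\Lambda A^t.
\]
At $\theta_s$, the matrix in braces in \eqref{eq:cond} minus $\Gamma$ equals $S_{II}-\Sigma_0+M$. This difference and $\Gamma-\Sigma_0$ both have norm at most $D/\sqrt n$. Moving by $\delta$ changes $\Gamma$ by $X-zz^t$, and changes the matrix in braces by at most $D|\delta|/\sqrt n$. Since $\Omega_0w_s=w_s$, Taylor's formula gives, on \eqref{eq:region},
\begin{align}
U(A,\theta)-U(A,\theta_s)={}&\frac n4\|X\|_0^2-\frac n2\ip{S_{II}-\Sigma_0+M}{X}_0+n\alpha\,w_s^tz-\frac n{\sqrt x}\hat a^t\Omega_0z\notag\\
&+O\big(D(n|\delta|^3+\sqrt n|\delta|^2+|\delta|)\big).\label{eq:taylor}
\end{align}
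Here $\alpha=1/x+x|Be_1|^2/(nv^2)\le Cd/\sqrt n$. The second summand of $\alpha$ comes from the term $\|\Sigma_{IR}\|_\F^2/(2v^2)$ of $P$, and the rest of the change in $P$ is contained in the remainder.

The quadratic term lies between $n|\delta|^2/D$ and $Dn|\delta|^2$, the linear terms are at most $D\sqrt n|\delta|$, and $\delta$ has dimension at most $D$. The remainder is $o(1)$ for $|\delta|\le n^{-2/5}$. For $n^{-2/5}\le|\delta|\le n^{-1/5}$, the quadratic term dominates all other terms and is at least $n^{1/5}/D$. So in either model, the integral over $\theta$ equals $(1+o(1))e^{-U(A,\theta_s)}$ times the full Gaussian integral given by the first line of \eqref{eq:taylor}. This holds uniformly in $A$, and the Gaussian integral lies in $[e^{-D},e^D]$.

\emph{Step 4: the spectral norm of $A$.} On \eqref{eq:region}, replacing $\Gamma=\Sigma_0-A\Lambda A^t$ by $\Sigma_0$ in \eqref{eq:cond} at $\theta_s$ changes $f$ by at most $D/n$. Also, $P$ varies with $A$ by at most $D$. Hence
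\[
U(A,\theta_s)=\text{const}+\frac n2\tr\{\Omega_0(A-\hat A)(A-\hat A)^t\}+O(D).
\]
By Step 3, the integral over $\theta$ is therefore proportional, within a factor $e^{\pm D}$, to a Gaussian density in the free rows of $A$. Its mean consists of the corresponding rows of $\hat A$, and its columns are independent with covariance $(\Sigma_0)_{I_1I_1}/n$. Under this Gaussian law,
\begin{equation}\label{eq:op}
\|A\|_2^2\le Ck/n
\end{equation}
with probability at least $1-e^{-k}$. We may take $D$ in \eqref{eq:region} so large that \eqref{eq:op} implies the bound on $A$ there. Since $D=o(k)$, restricting the integral for $\Z$ to \eqref{eq:op} loses at most a factor $2$.

\emph{Step 5: the linear terms.} Assume \eqref{eq:op}. We claim that on $\mathcal V$ the linear part of \eqref{eq:taylor} can be written as
\begin{equation}\label{eq:split}
-\frac n2\ip{S_{II}-\Sigma_0+X_1+X_2}{X}_0,\qquad X_1\in\mathcal V_\dagger,\quad\|X_2\|_0^2\le C\ell/n.
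\end{equation}
Any linear functional bounded by $C\sqrt{\ell/n}\,\|X\|_\F$ on $\mathcal V$ can be represented within $X_2$. There are four terms to consider.

(a) The terms of $M$ containing $A$ have squared Frobenius norm at most $C\,\#I\,k^2/n^2\le C\ell/n$.

(b) Split $\hat a=\hat a_1+\hat a_0$ into its parts on $I_1$ and $I_0$. The matrix $a_sa_s^t-a_s\hat a_1^t-\hat a_1a_s^t$ belongs to $\mathcal V_\dagger$. Next, $\ip{a_s\hat a_0^t+\hat a_0a_s^t}{X}_0=2a_s^tX\hat a_0$. The entries of $a_s\hat a_0^t$ are at most $Ck^{-1/2}\sqrt{k/n}=C/\sqrt n$, and $X_{I_1I_0}$ is supported on $J$. So this functional is at most $C\sqrt{\ell/n}\,\|X\|_\F$.

(c) By \eqref{eq:coerc} and $k/x\asymp\sqrt d$, we have $x^{-1/2}|\hat a^t\Omega_0z|\le C\|X\|_\F/\sqrt n$.

(d) Since $\mathcal H$ is regular of degree $(d-1)/2$ on each block,
\[
\alpha\,w_s^tz=\frac\alpha{d-1}\Big(2\sum_{e\in J\cap\mathcal H}Y_e-\ip{\Sigma_0H\Sigma_0}{X}_0\Big).
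\]
The first term is at most $C\sqrt{\ell/n}\,\|X\|_\F$ by \eqref{eq:coerc}. The blocks of $\Sigma_0H\Sigma_0$ in $I_1$ are identical and lie in the algebra spanned by $\mathrm I$, $Q$ and $\mathbf1\mathbf1^t$. So this matrix is constant on $\mathcal H$, and it is supported on $I_1\times I_1$. Subtracting a multiple of $w_sw_s^t$ makes it vanish on $\mathcal H$. Hence $\Sigma_0H\Sigma_0\in\mathcal V_\dagger$, and \eqref{eq:split} follows.

\emph{Step 6: conclusion.} Let $\mathsf P$ be the projection onto the orthogonal complement of $\mathcal V_\dagger$ in $\mathcal V$, with respect to $\ip\cdot\cdot_0$. It depends only on $(\Z,s)$. Put $T_{\Z,s}=(n/4)\|\mathsf P(S_{II}-\Sigma_0)\|_0^2$. Completing the square, the ratio of the two Gaussian integrals is
\[
(2\pi)^{\ell/2}(\det\operatorname{Cov}Y_J)^{1/2}\exp\Big\{\frac n4\|\mathsf P(S_{II}-\Sigma_0+X_2)\|_0^2\Big\},
\]
where the covariance is under the density proportional to $\exp(-n\|X\|_0^2/4)$ on $\mathcal V$. By \eqref{eq:coerc}, $\operatorname{Cov}Y_J\preceq(C/n)\mathrm I$. The exponent is at most $1.01\,T_{\Z,s}+C\ell$. This bound does not depend on $A$ or $\Sigma_{RR}$, so integrating over them and summing over $s$ proves the lemma for \eqref{eq:exact}.

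For \eqref{eq:lap}, replace each integral by a supremum. The sets in Steps 1 and 2 are discarded by comparison with the same reference points. Step 3 gives the maximum of the Gaussian integrand up to a factor $1+o(1)$. In Step 4, the Gaussian density outside \eqref{eq:op} is at most $e^{-k}$ times its value at the mean. Step 6 gives the same exponential without the determinant. Finally, the ratio of the weights $b_\Z n^{-\#\Z/2}$ is at most $(C/\sqrt n)^\ell$ if $\Z\supseteq\Zt$, and at most $(C\sqrt n)^\ell=e^{o(k)}$ in general.
\end{proof}

\subsection{Completion of the Proof}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
By \eqref{eq:tail} and a fine net of the unit sphere in dimension $\ell$,
\[
\mathbb P_0(T_{\Z,s}>1.01u)\le C^\ell e^{-u}\qquad(0\le u\le\sqrt n).
\]
With probability tending to one, all $T_{\Z,s}$ are therefore at most $1.01\sqrt n$. Since $0.9\times1.01^2<1$, the expectation of $\exp(0.9\times1.01\,T_{\Z,s})$ restricted to this event is at most $C^\ell$. Put
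\[
\Xi_\ell=\sum_{\Z,s}(C\zeta/\sqrt n)^\ell\exp(1.01\,T_{\Z,s}),
\]
where $\Z$ ranges over the supersets of $\Zt$ at distance $\ell$. By subadditivity of $t^{0.9}$, the expectation of $\Xi_\ell^{0.9}$ restricted to the same event is at most
\[
\big\{Cp^2(q/\sqrt n)^{0.9}\big\}^\ell\le n^{-\ell/5},
\]
because $q\lesssim\log p/p^2$ and $p\le n$. Markov's inequality and a union bound show that $\Xi_\ell\le n^{-\ell/10}/2$ for all $1\le\ell\le\ell_n$, with probability tending to one. The terms $e^{-k/2}$ in Lemma \ref{lem:ratio} contribute at most $(p^2/\zeta)^\ell e^{-k/2}\le n^{-\ell/10}/2$. This proves the second part of \eqref{eq:trap}.

To compare $\Zt$ with $\Z_0$, restrict both to $V_0$. By Lemma \ref{lem:spike} with $R=V_0$, every matrix in $L_{\Zt}^+$ has $f\ge f(S)+\log x_0-C$, whereas $f(\Sigma_0)\le f(S)+C$. Also $\#\Zt\ge\#\Z_0$ and $\zeta<1$. The volume bounds give $\Pi(\Zt)/\Pi(\Z_0)\le\exp\{-(n/2)\log x_0+Cn\}\le e^{-n}$.

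Finally, start a chain from its stationary law conditioned on $\Z=\Zt$. At every time, its law is bounded by the stationary law divided by $\Pi(\Zt)$. To leave the ball of radius $\ell_n$ around $\Zt$, it must first visit a graph at distance in $(\ell_n/2,\ell_n]$. By \eqref{eq:trap}, this has probability at most $2tn^{-\ell_n/20}$ within $t$ steps. The ball has stationary mass at most $2e^{-n}$. So the total variation distance exceeds $1/4$ for all $t\le n^{\ell_n/20}/4$, and $t_{\rm mix}\ge n^{cd_n}$.
\end{proof}

\end{document}
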